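# The Limits of Fairness Inheritance: An Architecture-Free Minibatch Threshold for ReLU Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Fair Learning (DFL) bounds the group disparity of a retrained predictor by the square root of a distance covariance, provided that the predictor lies in a kernel ball. We study how far this guarantee can be extended by any penalty that is the expectation of a bounded statistic of one minibatch. For representations in dimension $p\ge2$ and two groups of known proportions, the smallest batch size giving a distribution-free guarantee for ReLU classifiers is exactly $2p+1$. With $2p$ observations, every penalty can be arbitrarily small while four hidden units separate the groups perfectly. With $2p+1$, one explicit penalty gives a Hölder bound for every architecture, and only its multiplicative constant depends on width and depth. For tanh networks, the required batch size grows with the width. Over all batch sizes, the best exponent for ReLU classifiers lies between $2/(p^2+p+4)$ and $1/(2p+1)$, and so equals $1/5$ in the plane. We also prove two converses to the DFL bounds. Continuous heads admit a square-root guarantee only if they lie in a kernel ball up to additive constants. DFL's fourth-power suppression of rare classes is unavoidable for penalties that do not use the class and group probabilities.

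## 1 Introduction

A fair representation is meant to be reused. Its designer controls a dependence penalty, and another party later fits a predictor, or *head*, on the frozen features. The value of the penalty therefore depends on which heads inherit its guarantee.

Shi et al. (2025) give such a guarantee for DFL. For a representation $R$ and a binary attribute $Z$ with $\mathbb P(Z=1)=\zeta$, every head of norm at most $M$ in the distance-kernel reproducing-kernel Hilbert space (RKHS) has group gap

$$\Gamma(h)\le \frac{M}{2\zeta(1-\zeta)}\sqrt{\mathrm{DC}(Z,R)}, \tag{1}$$

where DC is the squared distance covariance. Their class-conditional penalty weights each class by the fourth power of its probability. They point out that this protects rare classes weakly, that hard decisions incur an approximation remainder, and that their retrained one-hidden-layer classifiers are not an instance of (1).

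A better penalty might remove these restrictions. We keep only the property that makes distance covariance convenient for stochastic training: it has an unbiased estimator from one minibatch. We then prove lower bounds for all bounded penalties with this property, and construct one that reaches neural classifiers at the smallest possible batch size. Table 1 summarizes the results.

**Contributions.**

1. For $p\ge2$ and known binary group proportions, we determine the exact batch size, $2p+1$, needed to control ReLU classifiers uniformly over distributions. It is the same for every architecture with at least four units per hidden layer, although the VC dimension of these classes is unbounded.
2. We bound the best inheritance exponent for these classifiers independently of the architecture, and determine it for $p=2$. For tanh networks, no architecture-free threshold exists.
3. We characterize the classes of continuous heads that admit a square-root bound such as (1).
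4. We show that penalties without knowledge of the class and group probabilities cannot improve the fourth-power dependence on a rare class.

**Table 1.** Distribution-free guarantees of the form $\Gamma\le C\,(\text{penalty})^\theta$, for $p\ge2$ and known $\zeta$.

| Heads | Penalty | Batch size | Guarantee |
|---|---|---|---|
| Distance-kernel ball | DC (Shi et al., 2025) | $4$ | $\theta=1/2$ |
| Continuous, in no kernel ball modulo constants | any | any | $\theta=1/2$ impossible |
| ReLU, four units | any | $\le 2p$ | none |
| ReLU, four units | any | any | $\theta\le1/(2p+1)$ |
| ReLU, any architecture | Section 3.3 | $2p+1$ | $\theta=\theta_p>0$ |
| ReLU, any architecture | Section 3.3 | $(p^2+p+4)/2$ | $\theta=2/(p^2+p+4)$ |
| tanh, $W\ge2$ units | any | $\le W+1$ | none |

## 2 Related work

**Guarantees for downstream reuse.** Madras et al. (2018) bound downstream disparity by the value of an optimal adversary. Gitiaux and Rangwala (2021) and Jovanović et al. (2023) obtain finite-sample certificates by restricting the encoder. Cerrato et al. (2024) show that deterministic encoders can retain sensitive information. We leave the encoder unrestricted and restrict how the penalty is computed.

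**Unbiasedly estimable penalties.** Their polynomial structure goes back to Halmos (1946). Bińkowski et al. (2018) rule out unbiased estimation of integral probability metrics themselves. Our lower bounds also cover surrogates for these metrics. Frongillo et al. (2022) characterize sample-based proper losses on finite domains, and Kong (2026) studies their analogues for dependence under a data-processing requirement. The use of two observations from each group appears in Lehmann (1951), and Frongillo et al. show that one draw from a model cannot give a strictly proper loss. Theorem 4.7 is a quantitative, class-conditional form of that obstruction.

**Kernel comparisons.** Vayer and Gribonval (2023) study when kernel norms control Wasserstein distances. Schölpple and Steinwart (2024) study which function spaces embed in an RKHS with bounded kernel. Theorem 4.6 shows that this embedding question also governs penalties of arbitrary finite order.

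**Data-defined geometry.** Our penalty descends from statistics built on sample-defined orthants (Blum et al., 1961) and sample-spanned hyperplanes (Randles, 1989). Its analysis borrows same-type families from Bárány and Valtr (1998) and homogeneous sequences from Eliáš et al. (2014). Lemma B.1 is in the spirit of the theorem of Bárány and Lehel (1987) on covering by boxes spanned by two points. Lemma B.2 is a version, allowing degenerate distributions, of the hyperplane-counting estimate of Chazelle and Welzl (1989). To our knowledge, no earlier result identifies the batch size needed for ReLU heads.

## 3 Fairness inheritance from minibatch penalties

Let $R$ take values in a closed ball $\mathcal B\subset\mathbb R^p$ of positive radius, and let $Z\in\{0,1\}$. Fix $\zeta\in(0,1)$, and let $\mathcal P_\zeta$ be the set of laws of $(R,Z)$ with $\mathbb P(Z=1)=\zeta$. The encoder cannot change $\zeta$, so we let penalties use it, except in Section 4.4. Write $P^\circ$ for the product of the marginals of $P$.

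### 3.1 From distance covariance to general penalties

For a head $h$ and a class $\mathcal H$, put

$$\Gamma(h)=\big|\mathbb E[h(R)\mid Z=1]-\mathbb E[h(R)\mid Z=0]\big|,\qquad \Gamma_{\mathcal H}(P)=\sup_{h\in\mathcal H}\Gamma(h).$$

**Definition 3.1 (Minibatch penalty).** A penalty of batch size $m$ is a functional

$$\Phi(P)=\mathbb E\,\phi\big((R_1,Z_1),\dots,(R_m,Z_m)\big),$$

where the observations are i.i.d. from $P$, the function $\phi$ is Borel with $|\phi|\le1$, and $\Phi(P)\ge0=\Phi(P^\circ)$ for all $P\in\mathcal P_\zeta$. It *controls* $\mathcal H$ if $\Phi(P_i)\to0$ implies $\Gamma_{\mathcal H}(P_i)\to0$ for every sequence in $\mathcal P_\zeta$. It has *exponent* $\theta>0$ for $\mathcal H$ if $\Gamma_{\mathcal H}\le C\Phi^\theta$ on $\mathcal P_\zeta$ for some finite $C$.

After rescaling, DC is a penalty of batch size four. The statistic $\phi$ may involve any computation within the batch, including fitting an adversary.

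### 3.2 Replacement heads

**Definition 3.2 (Polyhedral head).** A map $h:\mathbb R^p\to\{0,1\}$ is polyhedral of complexity $n$ if it is determined by the signs, in $\{-,0,+\}$, of $n$ affine functions.

Thresholding a ReLU network gives a polyhedral head whose complexity is bounded in terms of the architecture. The same holds for the indicator of an argmax decision, and for decision trees with linear splits. Let $\mathcal R_4$ be the class of heads $\mathbf 1\{f>0\}$, where $f$ has one hidden layer of four ReLU units. Let $\mathcal T_W$ be the analogous class with $W$ tanh units. The weights are unrestricted.

### 3.3 Measuring dependence with anchored partitions

For $J\subset[p]=\{1,\dots,p\}$ with $|J|=j$, the *bracket* $[x^0,\dots,x^j]_J$ is the determinant of the matrix with rows $(1,x^i_J)$. Given *anchors* $A=(a_1,\dots,a_r)$, let $\Pi(A)$ partition $\mathbb R^p$ according to the signs of all the affine functions

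$$x\mapsto[x,a_{i_1},\dots,a_{i_j}]_J,\qquad \emptyset\ne J\subset[p].$$

Define

$$\phi_r=(Z_1-\zeta)(Z_2-\zeta)\,\mathbf 1\{R_1,R_2\text{ lie in the same part of }\Pi(R_3,\dots,R_{r+2})\}.$$

Let $\nu$ be the law of $R$, and put $D(E)=\mathbb E[(Z-\zeta)\mathbf 1_E(R)]$. The expectation of $\phi_r$ is

$$\Phi_r(P)=\mathbb E_{A\sim\nu^r}\sum_{E\in\Pi(A)}D(E)^2. \tag{2}$$

Hence $\Phi_r$ is a penalty of batch size $r+2$. Up to a constant factor, it is the average distance covariance between $Z$ and the one-hot label of the part containing $R$. If $\zeta$ is unknown, replace its two occurrences in $\phi_r$ by the labels of two further observations. This leaves (2) unchanged.

## 4 Theoretical analysis

We first give the lower bounds for neural classifiers and the penalty that matches the batch-size threshold. We then turn to the two DFL inheritance bounds. Proofs are in the appendices.

### 4.1 Lower bounds for retrained networks

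**Theorem 4.1 (ReLU lower bound).** Let $p\ge2$ and $0<\gamma\le1$. For every Borel statistic $|\phi|\le1$ of $m$ observations, with expectation $\Phi$,

$$\inf\big\{\Phi(P)-\Phi(P^\circ):P\in\mathcal P_\zeta,\ \Gamma_{\mathcal R_4}(P)\ge\gamma\big\}\le2\binom{m}{2p+1}\gamma^{2p+1}.$$

In particular, no penalty with $m\le2p$ controls $\mathcal R_4$. No penalty of any batch size has an exponent above $1/(2p+1)$ for $\mathcal R_4$.

For $m\le2p$, the right side is zero even at $\gamma=1$. The first assertion needs neither nonnegativity nor unbiasedness, so it also applies to plug-in statistics measured against their value under independence.

Four of the five DFL benchmarks have $m\le2p$: their batch sizes are 128 or 256, and their dimensions are 101, 512, 768 and 2304. No other statistic of those batches would give a distribution-free guarantee for $\mathcal R_4$. This worst-case statement does not conflict with the reported empirical results.

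**Proposition 4.2 (Smooth activations).** For $p\ge2$ and $W\ge2$, Theorem 4.1 holds for $\mathcal T_W$ with $2p+1$ replaced by $W+2$.

These constructions use very fine spatial scales. A dimension-dependent loss remains without them.

**Proposition 4.3 (Uniform representations).** No penalty has an exponent above $1/p$ for $\mathcal R_4$, even if the bound is required only when $R$ is uniform on a fixed cube in $\mathcal B$.

### 4.2 Architecture-free inheritance

**Theorem 4.4 (Inheritance for polyhedral heads).** Let $p\ge2$. There are constants $\theta_p>0$ and $C_{n,p}<\infty$ such that every $P\in\mathcal P_\zeta$ and every polyhedral head $h$ of complexity $n$ satisfy

$$\Gamma(h)\le\frac{C_{n,p}}{\zeta(1-\zeta)}\,\Phi_{2p-1}(P)^{\theta_p} \tag{3}$$

and

$$\Gamma(h)\le\frac{C_{n,p}}{\zeta(1-\zeta)}\,\Phi_{p(p+1)/2}(P)^{2/(p^2+p+4)}. \tag{4}$$

Neither bound assumes a density, a margin or bounded weights, and neither has an approximation remainder. Both hold simultaneously over thresholds. They therefore bound the Kolmogorov distance between the two groups' distributions of a scalar ReLU score, which is the binary MCDP metric reported for DFL.

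Combining Theorems 4.1 and 4.4 gives the main conclusion.

**Corollary 4.5 (Exact threshold).** Let $p\ge2$, and let $\mathcal H\supset\mathcal R_4$ be a class of polyhedral heads of bounded complexity. An example is any fixed ReLU architecture with at least four units in each hidden layer.

1. The smallest batch size of a penalty controlling $\mathcal H$ is $2p+1$.
2. The supremum $\theta^\star$ of the exponents over all penalties and batch sizes satisfies
$$\frac{2}{p^2+p+4}\le\theta^\star\le\frac1{2p+1}.$$
For $p=2$, it equals $1/5$ and is attained with five observations.

A sample-spanned hyperplane takes $p$ anchors, so one might expect each further face of a decision region to require $p$ more. The proof of (3) shows that the faces can share anchors. A fixed fraction of the mass of a polyhedral cell lies in parts that are contained in the cell and defined by only $2p-1$ anchors. By Proposition 4.2, there is no analogue for tanh networks.

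### 4.3 Square-root inheritance

Let $M(\mathcal H)\in[0,\infty]$ be the infimum of all $M$ with the following property. For some Borel map $\psi$ from $\mathcal B$ to the unit ball of $\ell^2$, every $h\in\mathcal H$ can be written as $c_h+\langle w_h,\psi(\cdot)\rangle$ with $\|w_h\|\le M$. This is the smallest radius of a kernel ball containing $\mathcal H$ modulo constants.

**Theorem 4.6 (Necessity of a kernel ball).** Let $\mathcal H$ be a class of continuous functions on $\mathcal B$, and let $m\ge2$. Let $C_m$ be the infimum of all $C$ such that some penalty of batch size $m$ satisfies $\Gamma_{\mathcal H}\le C\sqrt\Phi$ on $\mathcal P_\zeta$. Then

$$\frac{M(\mathcal H)}{2m\,\zeta(1-\zeta)}\le C_m\le\frac{M(\mathcal H)}{\zeta(1-\zeta)}.$$

If $\mathcal H$ contains a nonconstant function, no penalty has an exponent above $1/2$ for it.

Thus (1) needs a kernel restriction, the square root and the prevalence factor. A different penalty can change the kernel, but higher-order statistics improve the best constant by a factor of at most $2m$. For example, when $p\ge3$ the Lipschitz functions on a cube lie in no RKHS with bounded kernel (Schölpple and Steinwart, 2024). Hence 1-Lipschitz heads admit no square-root guarantee in those dimensions.

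### 4.4 Class-conditional fairness

Add a label $Y$ with finitely many values, and write $\rho_k=\mathbb P(Y=k)$ and $\zeta_k=\mathbb P(Z=1\mid Y=k)$. Theorem 4.4 applies within each class. Theorem 4.1 also transfers, by taking $Y$ independent of $(R,Z)$. The next result concerns statistics that, like the DFL estimator, do not use $\rho_k$ or $\zeta_k$.

**Theorem 4.7 (Rare classes).** Let $\Phi$ be the expectation of a Borel statistic $|\phi|\le1$ of $m$ i.i.d. triples $(R,Z,Y)$. Suppose that $\Phi\ge0$ for all laws, and that $\Phi=0$ whenever $R\perp Z\mid Y$. If $0<\rho_k<1$, and $R$ and $Z$ are independent within every class other than $k$, then

$$\Phi(P)\le\tfrac14\,m^4\rho_k^4\,\zeta_k^2(1-\zeta_k)^2.$$

This holds even when the groups are perfectly separated in class $k$. A square-root bound on the class-$k$ gap of a fixed nonconstant head must therefore have a constant at least of order $\{m^2\rho_k^2\zeta_k(1-\zeta_k)\}^{-1}$. For fixed $m$, this is the dependence in the DFL separation bound. The equal class weights considered by Shi et al. cannot be realized exactly by any such statistic. They require additional information or a different sampling scheme, such as stratified batches.

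## 5 Conclusion

With known binary group proportions and $p\ge2$, minibatch penalties can extend fairness inheritance to ReLU classifiers of every size. They need exactly $2p+1$ observations to do so, and the exponent necessarily deteriorates with the dimension. The kernel restriction and the rare-class weights in DFL reflect limits shared by all penalties of the kinds considered here.

The optimal exponent for $p\ge3$ remains open, and the value of $\theta_p$ given by our Ramsey argument is very small. The anchored penalty is piecewise constant in the representations, so it is not directly a gradient-based training method. The lower bounds do not cover procedures that carry an adversary or other state across batches.

# Appendix

## A Proofs of the lower bounds

We use the standard comparison of mixtures in total variation (TV). The constructions are bounded and the head classes are invariant under translations and dilations, so each construction can be placed inside $\mathcal B$.

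### A.1 Hiding small offsets

**Lemma A.1.** Fix an $n\times d$ matrix $\Psi$, signs $s_1,\dots,s_n$, and numbers $t_1,\dots,t_n>0$. Let $I$ be a set of $d$ indices such that the submatrix $\Psi_I$ is invertible and $t_i>t_j$ for all $i\in I$, $j\notin I$. Let $\alpha\sim\mathrm U[-1,1]^d$ and $E_i\sim\mathrm U[1,2]$ be independent, and put

$$V_i=(\Psi\alpha)_i+s_iE_ie^{-Lt_i}.$$

Replacing $s_i$ by zero for all $i\in I$ changes the law of $V$ by $o(1)$ in TV as $L\to\infty$.

*Proof.* Condition on $(E_i)_{i\in I}$, and let $\delta$ solve $\Psi_I\delta=(s_iE_ie^{-Lt_i})_{i\in I}$. The original vector equals the modified vector evaluated at

$$\alpha+\delta,\qquad E_j-s_je^{Lt_j}(\Psi\delta)_j\quad(j\notin I).$$

These shifts do not depend on the shifted variables, and they tend to zero uniformly in $(E_i)_{i\in I}$. The uniform law on a box is TV-continuous under translation. ∎

### A.2 Proof of Theorem 4.1

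**Construction.** Draw $\omega=(\alpha,\alpha',s)$ with independent components $\alpha\sim\mathrm U[-1,1]^{p-1}$, $\alpha'\sim\mathrm U[-1,1]^p$, and a uniform sign $s$. To generate one observation from $Q_\omega$, independently draw

$$Z\sim\mathrm{Bern}(\zeta),\quad U\sim\mathrm U[0,1]^{p-2},\quad T\sim\mathrm U[0,1],\quad E,E'\sim\mathrm U[1,2],$$

and a uniform sign $S$. Put $S'=s(2Z-1)S$ and $R=(U,V,V')$, where

$$V=\langle\alpha,(1,U)\rangle+SEe^{-L(1-T)},\qquad V'=\langle\alpha',(1,U,V)\rangle+S'E'e^{-L'T}.$$

The offsets $o=V-\langle\alpha,(1,U)\rangle$ and $o'=V'-\langle\alpha',(1,U,V)\rangle$ are affine functions of $R$. The four-unit network $|o+o'|-|o-o'|$ has the sign of $oo'$, which is $s(2Z-1)$. Its gap under $Q_\omega$ is therefore one.

**Indistinguishability.** Take $2p$ observations with a common random $\omega$, and condition on their labels $z\in\{0,1\}^{2p}$. Let $I$ index the $p-1$ smallest $T_i$, let $I'$ index the $p$ largest, and let $i_0$ be the remaining index.

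First condition on everything except $\alpha'$ and the $E_i'$. The rows $(1,U_i,V_i)$ for $i\in I'$ are almost surely linearly independent. By Lemma A.1 and dominated convergence, replacing $S_i'$ by zero for $i\in I'$ has TV cost tending to zero as $L'\to\infty$, for each fixed $L$.

In this modified model, condition on $(U_i,T_i,S_i,S_i')_i$. By Lemma A.1, replacing $S_i$ by zero for $i\in I$ in the formula for $V_i$ has cost tending to zero as $L\to\infty$. Both versions then generate $(V_i')_i$ from $(V_i)_i$ by the same Markov kernel, so this cost is uniform in $L'$.

The signs still in use are

$$(S_i)_{i\in I'},\qquad(S_i')_{i\in I},\qquad S_{i_0},\qquad S_{i_0}'.$$

They are independent and uniform for every $z$. For the last one, this follows from the randomness of $s$. The final law of $(R_i)_i$ thus does not depend on $z$.

Given $\varepsilon>0$, choose $L$ and then $L'$ so that the original conditional laws of $(R_i)_i$, for any two values of $z$, are within $\varepsilon$. Averaging over one of those values gives

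$$\mathrm{TV}\big(\mathbb E_\omega Q_\omega^{\,n},\ \mathbb E_\omega(Q_\omega^\circ)^{n}\big)\le\varepsilon$$

for $n=2p$, and hence for all $n\le2p$.

**Dilution.** Fix $G\in\mathcal P_\zeta$ with independent marginals, and let $P_\omega=\gamma Q_\omega+(1-\gamma)G$. The same head has gap $\gamma$ under $P_\omega$, and $P_\omega^\circ=\gamma Q_\omega^\circ+(1-\gamma)G$. Conditioning on which observations come from the first component yields

$$\big|\mathbb E_\omega[\Phi(P_\omega)-\Phi(P_\omega^\circ)]\big|\le2\varepsilon+2\,\mathbb P\{\mathrm{Bin}(m,\gamma)>2p\}\le2\varepsilon+2\binom m{2p+1}\gamma^{2p+1}.$$

Some $\omega$ has $\Phi(P_\omega)-\Phi(P_\omega^\circ)$ at most the average. Let $\varepsilon\to0$. The two consequences follow by taking $\gamma=1$ and $\gamma\to0$, respectively. ∎

### A.3 Proof of Proposition 4.2

Let $\psi(u)=(1,\tanh u,\dots,\tanh((W-1)u))$. Its coordinates are analytic. They are linearly independent because $1-\tanh(ju)\sim2e^{-2ju}$ as $u\to\infty$. Hence $W$ independent uniform inputs give an invertible matrix almost surely.

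Take $\alpha\sim\mathrm U[-1,1]^W$ and $U\sim\mathrm U[0,1]$, with $s,Z,E,T$ as above. Set

$$V=\langle\alpha,\psi(U)\rangle+s(2Z-1)Ee^{-LT},\qquad R=\Big(U,\operatorname{artanh}\tfrac{V}{W+3},0,\dots,0\Big).$$

The network $x\mapsto(W+3)\tanh x_2-\langle\alpha,\psi(x_1)\rangle$ has $W$ hidden units and separates the groups. Among $W+1$ observations, Lemma A.1 removes $W$ signs, and $s$ makes the last one uniform. The dilution argument now applies with $W+1$ in place of $2p$. ∎

### A.4 Proof of Proposition 4.3

Identify the cube with $[0,1]^p$, and let $P^\circ$ be the product of the uniform law and $\mathrm{Bern}(\zeta)$. For $k\in\mathbb Z^p\setminus\{0\}$, let $u_k(x)=\cos(2\pi\langle k,x\rangle)$. Let $P_k$ have density $1+(z-\zeta)u_k(x)$ with respect to $P^\circ$.

The gap of a set $E$ is $|\int_Eu_k|$. We have $\int|u_k|=2/\pi$, and the cube splits into at most $2\|k\|_1+1$ slabs on which $u_k$ has constant sign. Slabs belong to $\mathcal R_4$, so $\Gamma_{\mathcal R_4}(P_k)\ge c/\|k\|_1$ for an absolute $c>0$.

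Take $k=Ne_1+k'-k''$, with $k',k''$ independent and uniform on $\{0,\dots,N-1\}^p$. Then $0<\|k\|_1\le(p+1)N$, and Parseval's identity gives

$$\int_{[0,1]^p}\big|\mathbb E_ke^{2\pi i\langle k,y\rangle}\big|\,dy=N^{-p}.$$

Expand the likelihood ratio of the batch, and write each cosine as an average of two exponentials. Every nonempty signed sum of the $R_i$ is uniform modulo one. Each of the $2^m-1$ nonconstant products in the expansion therefore contributes at most $N^{-p}$ to $\mathbb E_k\Phi(P_k)$. Some $k$ thus has $\Phi(P_k)\le2^mN^{-p}$ and gap at least $c/((p+1)N)$. Let $N\to\infty$. ∎

## B Proof of Theorem 4.4

### B.1 Reduction to cylindrical cells

A *cylindrical cell* is a bounded set built one coordinate at a time. At step $j$, one imposes either $x_j=\ell_j$ or $\ell_j<x_j<\ell_j'$. Here $\ell_j,\ell_j'$ are affine in $x_1,\dots,x_{j-1}$, and $\ell_j<\ell_j'$ on the preceding cell. The at most $2p$ affine functions $x_j-\ell_j$ and $\ell_j'-x_j$ are its *walls*.

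Given $n$ affine functions, a cube can be partitioned into a number of cylindrical cells bounded in terms of $n$ and $p$, with each function having constant sign on each cell. To see this, include the faces of the cube and solve for $x_p$ wherever it appears. Recursively decompose the base using the differences of these solutions and the remaining functions. Then stack the graphs and bands over each base cell.

Since $\Gamma(\mathbf 1_E)=|D(E)|/(\zeta(1-\zeta))$, it suffices to bound $|D(K)|$ for a cylindrical cell $K$, with constants depending only on $p$.

Let $N_1=N_1(p,r)$ bound the number of parts of $\Pi(A)$. We use two elementary estimates:

$$|D(E)-D(E')|\le\nu(E\triangle E'),\qquad D(U)^2\le N_1\sum_{E\in\Pi(A)}D(E)^2, \tag{5}$$

where $U$ is any union of parts of $\Pi(A)$.

### B.2 Sharing anchors

We use Fekete's lemma (Pinkus, 2010, Chapter 2) in the following form. Consider a matrix with $j+1$ columns and at least $j+1$ rows. Suppose that all minors of order $j$ in its first $j$ columns are positive, and that all minors of order $j+1$ on consecutive rows are positive. Then all its minors of order $j+1$ are positive.

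**Lemma B.1.** For $p\ge2$, there is $N=N(p)$ with the following property. From any $N$ points in a cylindrical cell $K$, with repetitions allowed, one can select a point $x$ and $2p-1$ anchors $A$, at distinct indices, such that the part of $\Pi(A)$ containing $x$ lies in $K$.

*Proof.* **Step 1: a homogeneous sequence.** By Ramsey's theorem, we may pass to a subsequence of any prescribed length on which, for each $J$, the brackets of increasing tuples have a constant sign $\epsilon_J\in\{-1,0,1\}$.

Choose a maximal chain $\emptyset=J_0\subset\dots\subset J_q$ with $|J_j|=j$ and $\epsilon_{J_j}\ne0$. By maximality, each remaining coordinate is a fixed affine function of the coordinates in $J_q$ along the sequence. The sequence therefore spans a $q$-dimensional flat $F$, and any $q+1$ terms span $F$. If $q=0$, the terms coincide and the part containing $x$ is $\{x\}$. Assume from now on that $q\ge1$.

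Mark $2p^2+1$ terms, with at least $p$ unmarked terms before, between and after them. For a marked term $x$, call its predecessors $a_1,a_2,\dots$ and its successors $b_1,b_2,\dots$, nearest first. For $0\le k\le j\le q$, define

$$\beta_{j,k}(y)=\epsilon_{J_j}[a_k,\dots,a_1,y,b_1,\dots,b_{j-k}]_{J_j},$$

$$\sigma_j(x)=\{y\in F:\beta_{i,k}(y)>0\text{ for all }0\le k\le i\le j\}.$$

The set $\sigma_j(x)$ is convex and contains $x$.

Replace every marked $x$ by an arbitrary point of $\sigma_j(x)$. A window of at most $p+1$ consecutive terms contains at most one marked term. Hence all consecutive brackets for $J_0,\dots,J_j$ keep their signs. Order the columns along the chain, adjust their signs, and apply Fekete's lemma inductively. All $J_j$-brackets of the new sequence are then nonzero. Consequently:

$(*)$ A nonzero affine function of the coordinates in $J_j$ has a zero in $\sigma_j(x)$ for at most $j$ marked terms $x$.

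**Step 2: the case $q<p$.** On $F$, each wall is an affine function of the coordinates in $J_q$. By $(*)$, some marked $x$ has every wall of constant sign on $\sigma_q(x)$. Thus $\sigma_q(x)\subset K$.

Let $A$ consist of $a_1,\dots,a_q,b_1,\dots,b_q$, padded with other terms to length $2p-1$. These anchors span $F$, so their brackets detect membership in $F$. The part containing $x$ therefore lies in $\sigma_q(x)$.

**Step 3: preparation when $q=p$.** Now the sequence spans $\mathbb R^p$, so every $\epsilon_J$ is nonzero and we may take $J_j=[j]$. The cell $K$ is open. Call an affine function *vertical* if it does not involve the last coordinate. Exactly two walls, $g$ and $g'$, are not vertical, and $w=g+g'$ is vertical and positive on $K$.

Choose a vertical function $v$ not proportional to $w$, which is possible because $p\ge2$. Put $u=v/w$ and $t=g/w$, so that $0<t<1$ on $K$. Each value of $u$ occurs at most $p$ times along the sequence.

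Before marking terms, apply Ramsey's theorem again to make $u$ strictly monotone, $t$ monotone, and $t$ convex or concave as a function of $u$. Exchanging $g$ and $g'$, reversing the sequence, and negating $v$ as needed, we may assume that $u$ increases and that $t$ is nondecreasing and convex in $u$.

Let $z$ be the last term, and put $w^*=u(z)w-v$. This vertical function is positive at all earlier terms. By $(*)$, we can choose a marked $x$ such that:

- $g$ and $g'$ are positive on $\sigma_p(x)$;
- the $2p-2$ vertical walls, $w$ and $w^*$ are positive on $\sigma_{p-1}(x)$.

Indeed, these requirements exclude at most $2p+2p(p-1)=2p^2$ marked terms.

**Step 4: barycentric coordinates.** Rescale each $\beta_{j,k}$, $j\ge1$, by a positive factor so that its $j$th coordinate has coefficient $\pm1$. Cofactor expansion shows that this coefficient is nonzero and alternates in sign with $k$.

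The sum $\beta_{j,k}+\beta_{j,k+1}$ thus involves only the first $j-1$ coordinates. It vanishes at $a_1,\dots,a_k,b_1,\dots,b_{j-k-1}$ and is positive at $x$. It is therefore a positive multiple of $\beta_{j-1,k}$, where $\beta_{0,0}=1$.

It follows that the functions $\beta_k:=\beta_{p,k}$, $0\le k\le p$, form a basis of the affine functions, and that $1$ is a positive combination of them. Up to positive factors, they are the barycentric coordinates of the open simplex $\sigma_p(x)$. Likewise, the sums $\beta_k+\beta_{k+1}$ are the barycentric coordinates of the projection of $\sigma_{p-1}(x)$ to $\mathbb R^{p-1}$.

Write $f=\sum_kc_k(f)\beta_k$ and $\Lambda(f)=c_1(f)-c_0(f)$. Every wall has nonnegative coefficients $c_k$. Each vertical wall, as well as $w$ and $w^*$, is a nonnegative combination of the sums $\beta_k+\beta_{k+1}$, and so has $\Lambda\ge0$.

**Step 5: removing one anchor.** We show that $\Lambda(g)\ge0$ and $\Lambda(g')\ge0$. By the definition of the brackets,

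$$\beta_0(a_1)>0,\quad \beta_k(a_1)=0\ \ (k\ge1),\quad \beta_1(a_2)<0,\quad \beta_k(a_2)=0\ \ (k\ge2).$$

Hence $\Lambda(f)$ depends only on $f(a_1)$ and $f(a_2)$. It is nonnegative whenever $f(a_1)=0$ and $f(a_2)\le0$.

Since $t$ is nondecreasing, the last observation applies to $g-t(a_1)w$. Thus $\Lambda(g)\ge t(a_1)\Lambda(w)\ge0$.

For $g'$, let $\tau$ be the affine function of $u$ that interpolates $t$ at $a_2$ and $a_1$. Its slope $\kappa$ is nonnegative, and convexity gives $\tau(u(z))\le t(z)<1$. At $a_1$ and $a_2$, the wall $g'=w(1-t)$ agrees with

$$\{1-\tau(u(z))\}\,w+\kappa w^*.$$

Hence $\Lambda(g')\ge0$.

Every wall is now a nonzero, nonnegative combination of

$$\beta_0+\beta_1,\ \beta_1,\ \dots,\ \beta_p.$$

The first function is a positive multiple of $\beta_{p-1,0}$. So all of them are multiples of brackets formed from $A=(a_1,\dots,a_p,b_1,\dots,b_{p-1})$. They are positive at $x$, and therefore on the part of $\Pi(A)$ containing $x$. That part lies in $K$. ∎

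### B.3 Proof of (3)

Put $r=2p-1$, $\Phi=\Phi_r(P)$ and $c=N^{-2p}/2$. Let $K$ be a cylindrical cell with $\nu(K)>0$, and let $U_A$ be the union of the parts of $\Pi(A)$ contained in $K$. The condition $x\in U_A$ is semialgebraic in $(x,A)$, and hence Borel.

Apply Lemma B.1 to $N$ independent draws from $\nu(\cdot\mid K)$. By exchangeability and a union bound, $\mathbb E\,\nu(U_A\mid K)\ge2c$ when the anchors have this conditional law. The event $\nu(U_A)\ge c\,\nu(K)$ therefore has probability at least $c\,\nu(K)^r$ under $\nu^r$. By (2) and (5), some $A$ satisfies

$$\nu(U_A)\ge c\,\nu(K),\qquad D(U_A)^2\le\frac{N_1\Phi}{c\,\nu(K)^r}. \tag{6}$$

By Section B.1, the remainder $K\setminus U_A$ splits into at most $N_2$ cylindrical cells, where $N_2\ge3$ depends only on $p$.

Repeat this for $n$ generations, leaving unsplit any cell of mass at most $\eta$. At most $N_2^{n+1}$ cells occur, and those of the last generation have total mass at most $(1-c)^n$. Summing the contributions of the removed sets and the remaining cells gives

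$$|D(K)|\le(1-c)^n+N_2^{n+1}\Big(\eta+\sqrt{N_1\Phi/(c\eta^r)}\Big).$$

If $\Phi=0$, let $\eta\to0$ and then $n\to\infty$. Otherwise take $\eta=\Phi^{1/(r+2)}\le1$ and $n=\lfloor\log(1/\eta)/(2\log N_2)\rfloor$. The right side is at most $C_p(\eta^{c/(2\log N_2)}+\eta^{1/2})$. This proves (3) with $\theta_p=c/\{2(2p+1)\log N_2\}$. ∎

### B.4 Proof of (4)

**Lemma B.2.** Let $\nu$ be a probability measure on $\mathbb R^j$, let $H$ be an open or closed half-space, and let $0<\varepsilon<1$. With probability at least $\varepsilon^j$ over $A\sim\nu^j$, some union $U$ of parts of $\Pi(A)$ satisfies $\nu(U\triangle H)\le(j+1)\varepsilon$.

*Proof.* Let $s=1$ on $H$ and $s=-1$ elsewhere. Put $F_0=\emptyset$ and $F_i=\mathrm{aff}(a_1,\dots,a_i)$. We choose affinely independent anchors successively. We maintain an affine function $g_i$ vanishing on $F_i$, and increasing exceptional sets $B_i$, such that

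$$\nu(B_i)\le(i+1)\varepsilon,\qquad s\,g_i>0\ \text{ on }G_i:=\mathbb R^j\setminus(F_i\cup B_i).$$

A small shift of the boundary of $H$ gives $g_0$ and $B_0$.

Stop if $i=j$ or $\nu(G_i)\le\varepsilon$, leaving any remaining anchors unrestricted. Otherwise choose an affine $f$ vanishing on $F_i$, and put $t=f/g_i$ on $G_i$.

For $a,y\in G_i$ with $y\notin\mathrm{aff}(F_i\cup\{a\})$, the equation $t(y)=t(a)$ is a nontrivial linear condition on $f$. By Fubini's theorem, we may choose $f$ so that such ties have $\nu\otimes\nu$-measure zero.

The points $a\in G_i$ with $\nu\{y\in G_i:t(y)>t(a)\}\le\varepsilon$ form a set of measure at least $\varepsilon$. For almost every such $a$, set $a_{i+1}=a$ and

$$g_{i+1}=t(a)g_i-f.$$

This function vanishes on $F_{i+1}$, and has the sign of $g_i$ on $G_i\cap\{t<t(a)\}$. Adding $G_i\cap\{t>t(a)\}$ and the null set of ties outside $F_{i+1}$ to $B_i$ completes the step.

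Suppose that we stop at stage $i$. Outside $B_i$, the sign $s$ is constant on each connected component of $F_l\setminus F_{l-1}$ for $l\le i$, since it agrees there with the sign of $g_{l-1}$. If $i=j$, it is also constant on each side of $F_j$ outside $B_j$. If $i<j$, labelling the complement of $F_i$ arbitrarily costs at most a further $\varepsilon$.

Brackets detect both membership in these flats and their sides, so all these sets are unions of parts. The total error is at most $(j+1)\varepsilon$. The event that such a union exists is Borel in $A$, and iterated integration shows that it has probability at least $\varepsilon^j$. ∎

The indicator of a cylindrical cell has the form $\prod_{j=1}^p(\mathbf 1_{H_j^+}-\mathbf 1_{H_j^-})$, where $H_j^\pm$ are open or closed half-spaces involving only the first $j$ coordinates. It therefore suffices to bound $\delta=|D(H_1\cap\dots\cap H_p)|$ for such half-spaces, at the cost of a factor $2^p$. Assume $\delta>0$.

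Split $r=p(p+1)/2$ anchors into independent groups of sizes $1,\dots,p$. Apply Lemma B.2 to $H_j$, using the $j$th group projected onto the first $j$ coordinates, with $\varepsilon=\delta/(4p^2)$. With probability at least $\varepsilon^r$, the intersection $U$ of the approximating sets has error at most $2p^2\varepsilon=\delta/2$. It is a union of parts of $\Pi(A)$, so (2) and (5) give

$$\Phi_r(P)\ge\frac{\varepsilon^r\delta^2}{4N_1}=\frac{\delta^{r+2}}{4N_1(4p^2)^r}.$$

Since $r+2=(p^2+p+4)/2$, this proves (4). ∎

## C Proofs of the converse results

### C.1 Proof of Theorem 4.6

For the upper bound, use $\phi=(Z_1-\zeta)(Z_2-\zeta)\langle\psi(R_1),\psi(R_2)\rangle$. Then $\Phi=\|\mathbb E(Z-\zeta)\psi(R)\|^2$, and the claim follows from the Cauchy–Schwarz inequality.

**Local expansion.** For the lower bound, suppose that $\Gamma_{\mathcal H}\le C\sqrt\Phi$. Let $\nu$ be a strictly positive probability on a finite set $X\subset\mathcal B$, and let $v\in\mathbb R^X$ sum to zero. For small $\varepsilon$ of either sign, let $P_\varepsilon$ have density

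$$1+\varepsilon(z-\zeta)v(x)/\nu(x)$$

with respect to $\nu\otimes\mathrm{Bern}(\zeta)$. Under $P_\varepsilon$, the gap of $h$ is $|\varepsilon\,v^\top h|$.

The function $\Phi(P_\varepsilon)$ is a nonnegative polynomial near zero and vanishes there. Hence

$$\Phi(P_\varepsilon)=\varepsilon^2v^\top kv+O(\varepsilon^3),$$

where $k(x,x')$ is the symmetrization of

$$\sum_{i<j}\mathbb E_{P_0}\big[\phi\,(Z_i-\zeta)(Z_j-\zeta)\mid R_i=x,R_j=x'\big].$$

This expansion holds for every penalty, and so already rules out exponents above $1/2$. It also gives $(v^\top h)^2\le C^2v^\top kv$ for all $h\in\mathcal H$.

The entries of $k$ are bounded by $2m^2\zeta^2(1-\zeta)^2$ in absolute value. Set $K=C^2(I-\mathbf 1\nu^\top)k(I-\nu\mathbf 1^\top)$ and $M=2m\zeta(1-\zeta)C$. Then

$$K\succeq0,\qquad (v^\top h)^2\le v^\top Kv\quad\text{for all }h\in\mathcal H\text{ and zero-sum }v, \tag{7}$$

and $\sum_x\nu(x)K(x,x)\le M^2$.

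**Removing the dependence on $\nu$.** This is the separation argument familiar from Pietsch factorization. The matrices satisfying (7) form a convex set. Fix $M'>M$, and suppose that none of them has all diagonal entries below $M'^2$. Separation gives a probability $\nu$ with $\sum_x\nu(x)K(x,x)\ge M'^2$ for all of them. Mixing $\nu$ with a little of the uniform law contradicts the preceding paragraph. Letting $M'\downarrow M$, we obtain a matrix satisfying (7) with diagonal at most $M^2$.

**Extension to $\mathcal B$.** A diagonal subsequence gives such a kernel on a countable dense set $X_\infty\subset\mathcal B$. Write it as $M^2\langle\psi(x),\psi(x')\rangle$ with $\|\psi\|\le1$. By (7) and the Riesz representation theorem, $h=c_h+\langle w_h,\psi\rangle$ on $X_\infty$, with $\|w_h\|\le M$.

Project $\psi$ onto the closed span of the $w_h$. If $x_i\in X_\infty$ and $x_i\to x$, continuity gives $\langle w_h,\psi(x_i)\rangle\to h(x)-c_h$ for every $h$. The bounded sequence $\psi(x_i)$ thus converges weakly to a limit depending only on $x$. This defines a weakly continuous, and hence Borel, extension of $\psi$ that represents every $h$ on $\mathcal B$. Therefore $M(\mathcal H)\le M$. ∎

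### C.2 Proof of Theorem 4.7

Fix the law of $(R,Z,Y)$ given $Y\ne k$. Let $\nu_z$ be the law of $R$ given $Z=z$ and $Y=k$. Put $a=\rho_k(1-\zeta_k)$ and $b=\rho_k\zeta_k$, and allow $a,b,\nu_0,\nu_1$ to vary. Conditioning on the numbers of observations from these two subgroups gives

$$\Phi=\sum_{i+j\le m}\frac{m!}{i!\,j!\,(m-i-j)!}\,a^ib^j(1-a-b)^{m-i-j}\,c_{ij}(\nu_0,\nu_1),$$

where $|c_{ij}|\le1$.

If $\nu_0=\nu_1$, then $\Phi=0$ for all $a,b$. The polynomial weights are linearly independent, so $c_{ij}(\nu,\nu)=0$ for every $\nu$. Since $c_{0j}$ does not depend on $\nu_0$, it vanishes identically. The same holds for $c_{i0}$.

For $0<b<1$, the limit $G_b(\nu_0,\nu_1)=\lim_{a\downarrow0}\Phi/a$ is nonnegative, affine in $\nu_0$, and zero when $\nu_0=\nu_1$. With $\nu_\delta=\delta\nu_0+(1-\delta)\nu_1$,

$$0=G_b(\nu_\delta,\nu_\delta)=\delta\,G_b(\nu_0,\nu_\delta)+(1-\delta)\,G_b(\nu_1,\nu_\delta).$$

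Both terms are nonnegative, so $G_b(\nu_0,\nu_\delta)=0$. This expression is a polynomial in $\delta$, and letting $\delta\downarrow0$ gives $G_b(\nu_0,\nu_1)=0$. Varying $b$ shows that every $c_{1j}$ vanishes. By symmetry, so does every $c_{i1}$.

Only batches with at least two observations from each subgroup contribute. A union bound gives

$$\Phi\le\binom m2\binom{m-2}2a^2b^2\le\tfrac14m^4\rho_k^4\zeta_k^2(1-\zeta_k)^2$$

for $m\ge4$, and $\Phi=0$ for smaller $m$. ∎
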